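# INDUCTIVE MATRIX COMPLETION IN POLYNOMIAL TIME WITHIN AN $r^2\,\mathrm{polylog}$ FACTOR OF EACH INSTANCE'S STABLE RECOVERY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inductive matrix completion (IMC) seeks a low-rank matrix from a few of its entries when its columns and rows lie in known feature spaces. We give a recovery guarantee that adapts to each instance and needs no incoherence. Let $m_K$ be the number of uniformly random entries needed to solve for either factor of the matrix, with noise amplification at most $K$, when an oracle reveals the other factor. No estimator is $K$-stable with fewer. Take arbitrary features and any matrix in the model with known rank $r$, Frobenius norm at most one, and $r$-th singular value at least $1/K$. We show that a polynomial-time algorithm recovers the entire matrix to accuracy $\eta$ from $r^2m_K\,\mathrm{polylog}(nK/\eta)$ noiseless entries, where $n$ is the matrix size. When entries are too few, it abstains rather than errs, with high probability. In contrast, trace-norm minimization with $d$ features can fail for every sample size $o(d^2)$ on instances with $m_K\le d$.

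***Index Terms***— inductive matrix completion, instance optimality, sample complexity, computational-statistical gaps

## 1. INTRODUCTION

Matrix completion [1] asks for an $n_1\times n_2$ matrix $M^*$ of rank $r$ given a small random set of its entries. In *inductive matrix completion (IMC)* [2, 3], the rows and columns come with $d_1$ and $d_2$ features, and $M^*=XW^*Y^T$ for known feature matrices $X$ and $Y$. One hopes that the number of samples will then scale with $d=d_1+d_2$ instead of $n=n_1+n_2$. How much the features save depends on $X$, $Y$ and $W^*$ together. We ask whether an efficient algorithm can realize whatever saving an instance permits.

One line of work assumes that both the features and $M^*$ are incoherent. Trace-norm minimization then needs $\tilde O(dr)$ samples [2, 4], and projected gradient descent needs $\tilde O(dr^2)$ for well-conditioned matrices [5]. Another line assumes independent Gaussian or sub-Gaussian measurement vectors. There, alternating minimization succeeds [6] and the factorized loss has no poor local minima [7] with a number of samples nearly linear in $d$.

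Ghassemi, Sarwate, and Goela [8] sought a guarantee linear in $d$ under a condition on the features alone. Their argument applies that condition to all low-rank matrices at once, which makes its constant grow with $d$. Zilber and Nadler [9] note that the resulting bound is cubic, and improve it to $O(\mu^2d_1d_2\log n)$ for $\mu$-incoherent features. This bound gains nothing from low rank.

The work closest to ours in technique is that of Kelner, Li, Liu, Sidford, and Tian [10], which has no side information. They complete 99% of the rows and columns of any rank-$r$ matrix from $\tilde O(n^{1+o(1)}r)$ entries, and the whole matrix under regularity assumptions. They detect troublesome rows from the entries observed in those rows. In IMC, most rows may have no observed entry.

We compare an efficient algorithm with an oracle, instance by instance. If the row space of $M^*$ is revealed, IMC becomes a linear regression, and likewise for the column space. These are the two steps of alternating minimization at the true solution. Suppose that $m_K$ uniformly random entries make both regressions stable with constant $K$. We prove that $r^2m_K\,\mathrm{polylog}(nK/\eta)$ entries suffice to find all of $M^*$ to accuracy $\eta$ in polynomial time, with nothing revealed. The rank must be known, the model must be exact up to a very small perturbation, and $K$ must also bound the conditioning of $M^*$. The features are arbitrary. Hence, when $r$ and $\log K$ are polylogarithmic in $n$, stable IMC has at most a polylogarithmic computational-statistical gap. We know of no earlier guarantee of this kind for IMC.

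From [10] we borrow the ideas of measuring progress outside unknown small sets of rows and columns, and of finishing by regression. We also use leverage-reducing reweighting [11, 12], outlier removal with a determinant potential [13], spectral filtering [14, 15], and singular value projection [16]. The main new step links these tools to the oracle. If the oracle succeeds, then the more coherent the row features remain after rescaling, the more columns $M^*$ can afford to lose. The two effects cancel in our sample count.

## 2. PROBLEM MODEL

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A matrix $A$ has singular values $s_1(A)\ge s_2(A)\ge\cdots$, pseudoinverse $A^+$, and rank-$k$ truncated SVD $[A]_k$. A set in a subscript, as in $a_R$, $A_\Omega$ or $A_{R\times C}$, sets all other entries to zero. A dot stands for all indices.

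For subspaces $\mathcal S,\mathcal T$, let $\mathcal S_R=\{a_R:a\in\mathcal S\}$, and let $\mathcal S\otimes\mathcal T$ be the space of matrices with columns in $\mathcal S$ and rows in $\mathcal T$. Running times count real arithmetic operations and exact SVDs.

**Definition 1.** *The leverage of coordinate $i$ in a subspace $\mathcal S$ is $\max\{a_i^2:a\in\mathcal S,\ \|a\|\le1\}$.*

Leverages are the squared row norms of an orthonormal basis, so they sum to $\dim\mathcal S$.

**Inductive Matrix Completion.** Let $\mathcal X,\mathcal Y$ be the column spaces of $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$. Let $\mathcal U,\mathcal V$ be the column and row spaces of $M^*$.

**Assumption 1** (Side information). *The matrices $X,Y$ are known and nonzero, and $M^*=XW^*Y^T$ has rank at most $r$ and $\|M^*\|\le1$.*

**Assumption 2** (Sampling model). *The observed positions are independent and uniform on $[n_1]\times[n_2]$.*

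Our benchmark is the following.

**Definition 2.** *For $K\ge1$, a set $\Omega$ of positions is $K$-stable if $\|Z\|\le K\|Z_\Omega\|$ for all $Z\in\mathcal X\otimes\mathcal V$ and all $Z\in\mathcal U\otimes\mathcal Y$. The threshold $m_K$ is the least $m$ for which $m$ random positions form a $K$-stable set with probability at least $1/2$.*

This threshold limits every estimator, whatever its running time. If $Z$ violates the inequality, then $M^*+Z$ also lies in $\mathcal X\otimes\mathcal Y$ and has rank at most $r$. The data $(M^*+Z/2)_\Omega$ are within $\|Z_\Omega\|/2$ of the observations of both matrices. On one of the two, any estimator errs by more than $K$ times that perturbation.

We use samples in *batches* of $pn_1n_2$ positions. The *estimate* of a sum $\sum_{i,j}Z_{ij}$ is $p^{-1}$ times the sum over a batch. Suppose the matrices $Z_{ij}$ have at most $n^2$ rows and columns in total, $\|Z_{ij}\|_2\le c_1$, and $\|\sum Z_{ij}Z_{ij}^T\|_2,\|\sum Z_{ij}^TZ_{ij}\|_2\le c_2$. The matrix Bernstein inequality [17, Cor. 6.2.1] states that the estimate has spectral error above $\epsilon$ with probability at most

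$$n^2\exp\Big(-\frac{p\epsilon^2}{2c_2+4c_1\epsilon/3}\Big).\tag{1}$$

In particular, suppose a space of matrices has all leverages at most $c_1$. Applying (1) to the outer products of the rows of an orthonormal basis, with $c_2=c_1$ and $\epsilon=1/2$, gives

$$\|Z\|^2\le 2p^{-1}\sum_{(i,j)\text{ in the batch}}Z_{ij}^2\quad\text{for all }Z\text{ in that space}.\tag{2}$$

The right side is at most $n^2\|Z_\Omega\|^2$. So for $K=n$, we get $m_K=O(\mu^2d_1d_2\log n)$ when the features are $\mu$-incoherent, and $m_K=O(\mu^2dr\log n)$ when $M^*$ is too. Multiplying rows and columns by factors in $[1/n,1]$ can destroy incoherence, but it changes $K$ by at most a factor $n^2$.

## 3. RECOVERY ANALYSIS

Theorem 1 is our main result. The parameter $b$ is a sample budget, and $m_K$ is not given to the algorithm.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $K,b\ge1$, $\eta,\delta\in(0,1/2)$, and $\ell=\lceil\log_2(nK/(\eta\delta))\rceil$. There is an algorithm with input $X,Y,r,K,\eta,\delta,b$ that reads*

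$$O(r^2\ell^{16}\,b)$$

*random entries of $M^*$ and runs in time polynomial in $n,d,r,\ell,b$. It either abstains or returns $\widehat W$ of rank at most $r$. With probability at least $1-\delta$:*

*i) if it returns $\widehat W$, then $\|X\widehat WY^T-M^*\|\le\eta$;*

*ii) if $s_r(M^*)\ge1/K$ and $b\ge m_K$, then it does not abstain.*

*The same holds if the entries are read from $M^*+N^*$, for any fixed $N^*$ with $\|N^*\|\le2^{-13\ell^2}$.*

Part *i)* allows us to try $b=1,2,4,\dots$ until the algorithm answers. Since $m_K\le n^3$, only $O(\log n)$ trials are needed, and we divide $\delta$ among them. If $s_r(M^*)\ge1/K$, this uses $O(r^2\ell^{16}m_K)$ entries in total.

The proof has three stages. We first rescale the features and deduce from $b\ge m_K$ how many rows and columns can be discarded (Theorem 2). We then approximate the remaining matrix outside a small unknown corner (Theorem 3). Finally, two regressions restore all entries, and two singular value tests certify the answer. Throughout we use $\ell\ge4$ and $2^\ell\ge4nK$.

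**Rescaling.** For a given $\lambda$, start from weights $w_i=1$. While some coordinate $i$ has leverage above $\lambda$ in $\mathrm{diag}(w)\mathcal X$, halve $w_i$. Declare failure if a weight falls below $2^{-\ell^2}$. This takes $O(n\ell^2)$ steps, uses no samples, and always succeeds for $\lambda=1$.

Let $\lambda_1$ be the smallest power of $1/2$ in $[1/n_1,1]$ for which the procedure succeeds, and let $w$ be its output. Define $\lambda_2,w'$ from $\mathcal Y$ in the same way. Set

$$M=\mathrm{diag}(w)M^*\mathrm{diag}(w'),\qquad h_1=\frac{\lambda_2n_1n_2}{400b},\qquad h_2=\frac{\lambda_1n_1n_2}{400b},\qquad\gamma=2^{-3\ell^2}.$$

**Theorem 2.** *Suppose $b\ge m_K$ and $s_r(M^*)\ge1/K$. If $G$ omits at most $h_1$ rows and $H$ omits at most $h_2$ columns, then $s_r(M_{G\times H})\ge2\gamma$.*

*Proof.* Call a set $I$ of rows *spanning* if $\|a\|\le2K\|a_I\|$ for all $a\in\mathcal X$. We first relate $\lambda_1$ to random spanning sets.

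**Lemma 1.** *If $\nu$ independent uniform rows are spanning with probability at least $1/4$, then $\lambda_1\le80\nu/n_1$.*

*Proof of Lemma 1.* It suffices to show that rescaling succeeds for every $\lambda\ge40\nu/n_1$. Let $\Phi$ be an orthonormal basis of $\mathcal X$, and let $v$ minimize

$$\log\det(\Phi^T\mathrm{diag}(v)^2\Phi)-\frac\lambda2\sum_i\log v_i\quad\text{over }v\in[2^{-\ell^2-1},1]^{n_1}.$$

The derivative with respect to $\log v_i$ is $2l_i-\lambda/2$, where $l_i$ is the leverage of $i$ in $\mathrm{diag}(v)\mathcal X$. Thus $l_i\ge\lambda/4$ if $v_i<1$, and $l_i\le\lambda/4$ if $v_i>2^{-\ell^2-1}$.

For $j\ge0$ let $S_j=\{i:v_i<2^{-\ell j}\}$, and suppose $S_j\neq\emptyset$. By averaging, some spanning set $I$ has $|I\cap S_j|\le4\nu|S_j|/n_1$. Let $a\in\mathcal X$ vanish on $I\cap S_j$, and put $\tilde a=\mathrm{diag}(v)a$. Then

$$\|\tilde a_{S_{j+1}}\|\le2^{-\ell(j+1)}\|a\|\le2K\,2^{-\ell(j+1)}\|a_{I\setminus S_j}\|\le2K\,2^{-\ell}\|\tilde a\|\le\|\tilde a\|/n.$$

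The sum of $l_i$ over $S_{j+1}$ is the trace of the quadratic form $\|\tilde a_{S_{j+1}}\|^2$ on $\mathrm{diag}(v)\mathcal X$. On unit vectors this form is at most $1$, and it is at most $n^{-2}$ on a subspace of codimension at most $|I\cap S_j|$. Hence

$$\frac\lambda4|S_{j+1}|\le|I\cap S_j|+\frac1{n_1}\le\frac{5\nu|S_j|}{n_1}.$$

So $|S_{j+1}|\le|S_j|/2$, and $S_\ell$ is empty. It follows that $v_i\ge2^{-\ell^2}$ and $l_i\le\lambda/4$ for all $i$.

The procedure maintains $w\ge v$. Indeed, if $w\ge v$ and $w_i<2v_i$, the current leverage of $i$ is at most $(w_i/v_i)^2l_i\le\lambda$, so $w_i$ is not halved. Therefore it never fails. □

We return to Theorem 2. Suppose a unit vector $y\in\mathcal V$ has $\|y_H\|<1/(2K)$. Draw $b$ positions $\Omega$, and let $I$ list the rows of those whose column is outside $H$. With probability at least $1/2$, $\Omega$ is $K$-stable. In that case every $a\in\mathcal X$ satisfies

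$$\|a\|\le K\|(ay^T)_\Omega\|\le K\|a_I\|+\|a\|/2,$$

so $I$ is spanning.

The expected length of $I$ is at most $bh_2/n_2=\lambda_1n_1/400$. With probability at least $1/4$, therefore, $I$ is spanning and has length at most $\nu=\lfloor\lambda_1n_1/100\rfloor$. Given its length, $I$ consists of independent uniform rows, so we may pad it to length $\nu$. Lemma 1 gives $\lambda_1\le0.8\lambda_1$, a contradiction.

Thus restriction to $H$ shrinks vectors of $\mathcal V$ by a factor of at most $2K$. The same holds for $G$ and $\mathcal U$. Consequently $s_r(M_{G\times H})\ge2^{-2\ell^2}/(4K^3)\ge2\gamma$. □

**Completion outside a corner.** Until the end of the proof of Theorem 1, $\mathcal X$ and $\mathcal Y$ denote the rescaled spaces, whose leverages are at most $\lambda_1$ and $\lambda_2$. Put $L=13\ell^2$. We sample $M+N$, where $\|M\|\le1$ and $\|N\|\le2^{-L}$. For $s=1,2$, set

$$\theta=\frac1{200},\quad k=2r,\quad\alpha_s=\frac{h_s}{3L\ell},\quad\kappa_s=3L\ell\lambda_s,\quad\Gamma_s=\frac{15\ell}{\alpha_s},\quad\beta_s=\frac{\theta^4}{kL^2\Gamma_s},\quad\tau=\frac{kL\sqrt{\Gamma_1\Gamma_2}}{\theta^3}.$$

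These choices give

$$\frac{k\Gamma_1}{\beta_2\tau^2}=\frac{k\Gamma_2}{\beta_1\tau^2}=L^2\beta_1\beta_2\tau^2=\theta^2,\qquad L\beta_s\Gamma_s\le\theta^4.\tag{3}$$

The features cancel from the quantity that controls our variances:

$$\Delta:=\kappa_1\Gamma_2=\kappa_2\Gamma_1=\frac{54000\,L^2\ell^3b}{n_1n_2}.$$

Take $p=cr^2L^2\ell^2\Delta$ for a large absolute constant $c$, rounded up so that $pn_1n_2$ is an integer. A batch then has $O(r^2\ell^{13}b)$ entries. The whole algorithm uses at most $2L\ell$ batches, which gives the sample count of Theorem 1.

Each application of (1) below uses a fresh batch and has $c_2/\epsilon^2+c_1/\epsilon=O(r^2L^2\ell\Delta)$. Given that the earlier ones succeeded, it fails with probability at most $2^{-4\ell}$. Since $2L\ell\le2^{3\ell}$, all succeed with probability at least $1-2^{-\ell}\ge1-\delta$. We work on this event.

**Theorem 3.** *Using at most $L(2\ell-3)$ batches, one can compute sets $R,C$ omitting at most $h_1/3$ rows and $h_2/3$ columns, and $\widehat M\in\mathcal X_R\otimes\mathcal Y_C$ of rank at most $r$, with the following property on the event above. We have $\|\widehat M\|\le800$, and there exist sets $B_1,B_2$ with $|B_s|\le L\beta_s$ such that*

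$$\|(M-\widehat M)_{(R\times C)\setminus(B_1\times B_2)}\|\le200\cdot2^{-L}.$$

The sets $B_1,B_2$ are not known to the algorithm.

*Proof.* We need two subroutines. We state them for rows; the column versions exchange the indices $1$ and $2$. The first controls the energy of a residual in every feature direction, without observing every row.

**Lemma 2** (Filtering). *Let $R$ omit at most $h_1/3$ rows. Let $A$ be a matrix whose sampled entries are available, with $\|A\|^2\le2\sigma^2$ and $|A_{ij}|\le\tau\sigma$. With at most $\ell-2$ batches one can find $R'\subseteq R$ such that $|R\setminus R'|\le(\ell-1)\alpha_1$ and, for all $a\in\mathcal X$,*

$$\max_{i\in R'}a_i^2\le\kappa_1\|a_R\|^2,\qquad\sum_{i\in R'}\sum_jA_{ij}^2a_i^2\le\Gamma_1\sigma^2\|a_R\|^2.\tag{4}$$

*Proof of Lemma 2.* Start with the set $R'$ of rows in $R$ whose leverage in $\mathcal X_R$ is at most $\kappa_1$. This ensures the first inequality.

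To count the deleted rows, let $\phi_i$ be the rows of an orthonormal basis of $\mathcal X$, and put $T=\sum_{i\in R}\phi_i\phi_i^T$. Since $\mathrm{Tr}(I-T)\le\lambda_1h_1/3$, at most $2\lambda_1h_1/3$ eigenvalues of $T$ are below $1/2$. Splitting $T^+$ at this value gives $\phi_i^TT^+\phi_i\le2\lambda_1+u_i$, where $u_i\ge0$ and

$$\sum_{i\in R}u_i\le2\lambda_1h_1/3=2L\ell\lambda_1\alpha_1.$$

A deleted row has $u_i>2L\ell\lambda_1$, so at most $\alpha_1$ rows are deleted.

Now set $\mathcal S=\mathcal X_R$ and repeat the following while $q=\dim\mathcal S\ge1$.

1. Let $\psi_i\in\mathbb R^q$ be the rows of an orthonormal basis of $\mathcal S$. Delete from $R'$ the at most $\alpha_1$ rows with $\|\psi_i\|^2>q/\alpha_1$.
2. Form the estimate $\widehat S$ of $S=\sum_{i\in R'}\sum_jA_{ij}^2\psi_i\psi_i^T$.
3. Replace $\mathcal S$ by its subspace corresponding to the top $\lfloor q/2\rfloor$ eigenvectors of $\widehat S$.

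There are at most $\lfloor\log_2n_1\rfloor+1\le\ell-2$ rounds.

Put $z=\sigma^2/\alpha_1$, so that $\mathrm{Tr}\,S\le2qz$. Apply (1) to the summands conjugated by $(S+zI)^{-1/2}$, with $\epsilon=1/2$ and $c_1=c_2=\tau^2\kappa_1\alpha_1=15\ell k^2L^2\Delta/\theta^6$. This yields

$$-\tfrac12(S+zI)\preceq\widehat S-S\preceq\tfrac12(S+zI).$$

Hence $\mathrm{Tr}\,\widehat S\le3.5qz$, and the discarded eigenvalues of $\widehat S$ are at most $7z$. Since $S\preceq2\widehat S+zI$, every $a$ in the discarded subspace satisfies

$$\sum_{i\in R'}\sum_jA_{ij}^2a_i^2\le15z\|a\|^2.$$

Later deletions preserve this bound. The space $\mathcal X_R$ is the orthogonal sum of fewer than $\ell$ discarded subspaces, so Cauchy–Schwarz gives (4). □

The second subroutine protects a known matrix against the loss of a small unknown set of rows. Put $\rho=4^{-L}/r$ and $\chi_s=6rL/\alpha_s$.

**Lemma 3** (Trimming). *Let $F$ have rows $f_i^T$, rank at most $3r$, and $\|F\|\le800$. Write $\Sigma_S=\sum_{i\in S}f_if_i^T$. Starting from any set $S$, delete rows one at a time while some $i\in S$ has $f_i^T(\Sigma_S+\rho I)^{-1}f_i>\chi_1$, always deleting such a row. At most $\alpha_1$ rows are deleted, and the final set satisfies*

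$$\Sigma_S\preceq2\Sigma_{S\setminus B}+\rho I\quad\text{whenever }|B|\le L\beta_1.\tag{5}$$

*Proof of Lemma 3.* The potential $\log\det(I+\Sigma_S/\rho)$ is nonnegative. Initially it is at most $3r\log(1+800^2\,4^L/3)\le6rL$. By the matrix determinant lemma, each deletion lowers it by more than $\chi_1$. This bounds the number of deletions.

At the end, $f_if_i^T\preceq\chi_1(\Sigma_S+\rho I)$ for every $i\in S$. Since $L\beta_1\chi_1\le1/2$, we get $\Sigma_{S\cap B}\preceq\frac12(\Sigma_S+\rho I)$, which rearranges to (5). □

We now describe the iteration for Theorem 3. Start with all rows, all columns, and $\widehat M=0$. In phase $t=0,\dots,L-1$, put $\sigma=\sigma_t=2^{-t}/\theta$ and $E=M_{R\times C}-\widehat M$. Let $A$ be $E+N_{R\times C}$ with its entries clipped to $[-\tau\sigma,\tau\sigma]$. The algorithm can evaluate $A$ at any sampled position.

1. Filter the rows and the columns of $A$, obtaining $R'$ and $C'$.
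2. Let $D_1$ be diagonal, equal to $1$ on $R'$, $\theta$ on $R\setminus R'$, and $0$ elsewhere. Let $\Pi_1$ be the orthogonal projector onto $D_1\mathcal X$. Define $D_2,\Pi_2$ likewise. Form the estimate $\widehat A$ of $\Pi_1A_{R'\times C'}\Pi_2$, and set $F=(\widehat M+[\widehat A]_k)_{R'\times C'}$.
3. Trim the rows of $F$, starting from $R'$ and ending with $R''$. Replace $(R,C,\widehat M)$ by $(R'',C',[F_{R''\times C'}]_r)$.

A phase deletes at most $\ell\alpha_1$ rows and $\ell\alpha_2$ columns, so the totals stay within $h_1/3$ and $h_2/3$. It also keeps $\widehat M$ in $\mathcal X_R\otimes\mathcal Y_C$ with rank at most $r$.

We show by induction that at the start of phase $t$ there are sets $B_1,B_2$ with

$$|B_s|\le t\beta_s,\qquad\|E-E_{B_1\times B_2}\|\le\sigma_t,\qquad\|\widehat M\|\le4(\sigma_0-\sigma_t).\tag{6}$$

This holds for $t=0$ with empty sets, and for $t=L$ it proves the theorem.

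Assume (6). We have $\|N\|\le\theta\sigma$. By (3), the norm of $A$ on any block of at most $L\beta_1$ rows and $L\beta_2$ columns is at most $\theta\sigma$. So $\|A\|\le(1+2\theta)\sigma$, and Lemma 2 applies.

*The clipped residual is nearly low rank.* The matrix $E_{R\times(C\setminus B_2)}$ has rank at most $k$ and norm at most $\sigma$. Form $B_2^+$ by adding to $B_2$ the at most $\beta_2$ columns whose leverage in the row space of this matrix exceeds $k/\beta_2$. Form $B_1^+$ symmetrically. Put

$$G=R'\setminus B_1^+,\qquad H=C'\setminus B_2^+,\qquad E^\circ=E_{G\times H},\qquad u_i=\sum_{j\in C\setminus B_2}E_{ij}^2.$$

Then $E_{ij}^2\le ku_i/\beta_2$ for $j\in H$. Summing (4) over the columns of $E_{R\times(C\setminus B_2)}$ gives

$$\sum_{i\in R'}\sum_jA_{ij}^2u_i\le\Gamma_1\sigma^4.\tag{7}$$

On $R\times C$ we have $(A_{ij}-E_{ij})^2\le N_{ij}^2+E_{ij}^2A_{ij}^2/(\tau\sigma)^2$. This is immediate for an unclipped entry. For a clipped entry, $|A_{ij}|=\tau\sigma$ and $A_{ij}-E_{ij}$ lies between $-E_{ij}$ and $N_{ij}$. With (7) and (3), we obtain

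$$\|(A-E)_{R'\times H}\|^2\le2\theta^2\sigma^2.\tag{8}$$

Next consider $\|A_{(R'\setminus G)\times H}\|^2$. By (7), the rows with $u_i>\Gamma_1\sigma^2/\theta^2$ contribute at most $\theta^2\sigma^2$. Since $A_{ij}^2\le2E_{ij}^2+2N_{ij}^2$, the other rows contribute at most

$$2L\beta_1\Gamma_1\sigma^2/\theta^2+2\theta^2\sigma^2\le4\theta^2\sigma^2.$$

The total is at most $5\theta^2\sigma^2$, and the same holds on $G\times(C'\setminus H)$. The corner $(R'\setminus G)\times(C'\setminus H)$ contributes at most $\theta^2\sigma^2$. Combining these bounds with (8) and its column version gives

$$\|A_{R'\times C'}-E^\circ\|,\quad\|E_{(R'\setminus G)\times H}\|,\quad\|E_{G\times(C'\setminus H)}\|\ \le\ 4\theta\sigma.\tag{9}$$

*The estimate is accurate.* The columns of $D_1E_{R\times H}$ lie in $D_1\mathcal X$, and

$$D_1E_{R\times H}-E^\circ=E_{(R'\setminus G)\times H}+\theta E_{(R\setminus R')\times H}.$$

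Hence $\|E^\circ-\Pi_1E^\circ\|\le5\theta\sigma$, and similarly $\|E^\circ-E^\circ\Pi_2\|\le5\theta\sigma$. By (9), $\Pi_1A_{R'\times C'}\Pi_2$ is within $14\theta\sigma$ of $E^\circ$.

The summands defining $\widehat A$ are $A_{ij}\Pi_1e_ie_j^T\Pi_2$ for $(i,j)\in R'\times C'$. A unit vector $D_1a$ has $\|a_R\|\le1/\theta$ and agrees with $a$ on $R'$. So (4) gives

$$\|\Pi_1e_i\|^2\le\frac{\kappa_1}{\theta^2}\quad(i\in R'),\qquad\sum_{i\in R'}\sum_jA_{ij}^2\Pi_1e_ie_i^T\Pi_1\preceq\frac{\Gamma_1\sigma^2}{\theta^2}I,$$

and likewise for columns. We may therefore apply (1) with

$$c_1=\frac{\tau\sigma\sqrt{\kappa_1\kappa_2}}{\theta^2}=\frac{kL\Delta\sigma}{\theta^5},\qquad c_2=\frac{\Delta\sigma^2}{\theta^4},\qquad\epsilon=\frac{\theta\sigma}{\sqrt k}.$$

The matrix $J=[\widehat A]_k-E^\circ$ has rank at most $2k$. Since $\|\widehat A-[\widehat A]_k\|\le\|\widehat A-E^\circ\|$,

$$\|J\|^2\le2\langle J,\widehat A-E^\circ\rangle\le2\|J\|\big(14\theta\sigma+\sqrt{2k}\,\epsilon\big).$$

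Thus $\|J\|\le31\theta\sigma$. With (9), this shows that $F$ is within $40\theta\sigma$ of $M$ on $(R'\times C')\setminus(B_1^+\times B_2^+)$. Also, $F$ has rank at most $3r$, and

$$\|F\|\le\|\widehat M\|+2\sigma\le4(\sigma_0-\sigma_{t+1})\le800.$$

*Truncation preserves the progress.* On the rows $R''\setminus B_1^+$, the matrix $F$ is within $40\theta\sigma$ of a matrix of rank at most $r$. By (5) and monotonicity of eigenvalues,

$$\sum_{l>r}s_l(F_{R''\times C'})^2\le2(40\theta\sigma)^2+2r\rho\le(57\theta\sigma)^2.$$

The new residual therefore has norm at most $97\theta\sigma\le\sigma/2$ outside $B_1^+\times B_2^+$. Restriction and truncation do not increase $\|F\|$, so (6) holds for $t+1$. □

**Restoring and certifying the whole matrix.** We now remove the unknown corner and recover the deleted rows and columns.

*Proof of Theorem 1.* Take $R,C,\widehat M,B_1,B_2$ from Theorem 3, and put $\sigma=200\cdot2^{-L}$. The algorithm ends as follows.

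1. Trim the rows of $\widehat M$ to get $R^\circ\subseteq R$. Separately, trim its columns to get $C^\circ\subseteq C$. Abstain unless $s_r(\widehat M_{R^\circ\times C^\circ})\ge\gamma$.
2. Let $\widehat{\mathcal V}$ be the row space of $\widehat M_{R\times C^\circ}$ and $\widehat{\mathcal U}$ the column space of $\widehat M_{R^\circ\times C}$. Fit $P\in\mathcal X\otimes\widehat{\mathcal V}$ by least squares to the entries of a fresh batch that lie in columns $C^\circ$. Fit $Q\in\widehat{\mathcal U}\otimes\mathcal Y$ likewise on rows $R^\circ$.
3. Put $P_0=P_{R^\circ\times C^\circ}$. Abstain unless $s_r(P_0)\ge\gamma$. Otherwise undo the rescaling of $PP_0^+Q$ and return its coefficient matrix $\widehat W$.

The matrix $PP_0^+Q$ lies in $\mathcal X\otimes\mathcal Y$ and has rank at most $r$. So a coefficient matrix of rank at most $r$ is obtained by multiplying its unscaled version by $X^+$ and $(Y^+)^T$.

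Suppose the first test passes, and put $G=R\setminus B_1$. By (5),

$$s_r(\widehat M_{G\times C})^2\ge(\gamma^2-\rho)/2\ge\gamma^2/4.$$

Theorem 3 then gives $s_r(M_{G\times C})\ge\gamma/2-\sigma\ge\gamma/4$. Because $M$ has rank at most $r$,

$$M_{\cdot\times C}=ZM_{G\times C},\qquad Z=M_{\cdot\times C}(M_{G\times C})^+,\qquad\|Z\|_2\le4/\gamma.$$

Hence $\bar P=Z\widehat M_{G\times C^\circ}$ lies in $\mathcal X\otimes\widehat{\mathcal V}$ and is within $4\sigma/\gamma$ of $M_{\cdot\times C^\circ}$.

The nonzero squared singular values of $\widehat M_{R\times C^\circ}$ are at least $\gamma^2\ge\rho$. So the stopping rule of Lemma 3 bounds the leverages of $\widehat{\mathcal V}$ by $2\chi_2$. Those of $\mathcal X\otimes\widehat{\mathcal V}$ are then at most $2\lambda_1\chi_2\le r\Delta$, and (2) applies.

Let $D=(M+N)_{\cdot\times C^\circ}-\bar P$, so that $\|D\|\le5\sigma/\gamma$. On the batch, $P-\bar P$ is an orthogonal projection of $D$. Therefore

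$$\|P-\bar P\|^2\le2p^{-1}\sum_{(i,j)\text{ in the batch}}D_{ij}^2\le2n_1n_2\|D\|^2.$$

The same argument applies to $Q$, and we conclude that

$$\|P-M_{\cdot\times C^\circ}\|,\quad\|Q-M_{R^\circ\times\cdot}\|\ \le\ \zeta:=\frac{6n\sigma}\gamma\le300\cdot2^{\ell-10\ell^2}\le\frac\gamma2.\tag{10}$$

Suppose the second test also passes. Then $M_0=M_{R^\circ\times C^\circ}$ has $s_r(M_0)\ge\gamma/2$, so it has the same rank as $M$. With $Z'=M_0^+M_{R^\circ\times\cdot}$ we have

$$M=M_{\cdot\times C^\circ}Z',\qquad M_{R^\circ\times\cdot}=M_0Z',\qquad\|Z'\|_2\le2/\gamma.$$

Both $P$ and $P_0$ have rank $r$, so $PP_0^+P_0=P$. This gives

$$PP_0^+Q-M=PP_0^+(Q-P_0Z')+(P-M_{\cdot\times C^\circ})Z'.$$

Here $\|PP_0^+\|_2\le2/\gamma$ and $\|Q-P_0Z'\|\le3\zeta/\gamma$, so the error is at most $8\zeta/\gamma^2$. Undoing the rescaling multiplies it by at most $2^{2\ell^2}$. The result is at most $2400\cdot2^{\ell-2\ell^2}\le2^{-\ell}\le\eta$. This proves *i)*, without any assumption on $m_K$ or $s_r(M^*)$.

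For *ii)*, the sets $R^\circ\setminus B_1$ and $C^\circ\setminus B_2$ omit at most $h_s/3+\alpha_s+L\beta_s\le h_s$ indices, for $s=1$ and $s=2$ respectively. By Theorem 2, the $r$-th singular value of $M$ on this block is at least $2\gamma$. On the block, $\widehat M$ is within $\sigma\le\gamma$ of $M$. Adding rows and columns cannot decrease a singular value, so the first test passes. Then (10) holds, and the second test passes for the same reason. □

**Comparison with the trace norm.** The usual convex relaxation has no comparable guarantee, even for rank one and incoherent features.

**Proposition 1.** *There are random instances with $r=1$, $\|M^*\|=1$, $d_1=d_2=q$ and $n_1=n_2=q^5$ for which the following hold with probability tending to one as $q\to\infty$. The features have leverages $O(q/n_1)$, and $m_K\le q$ for $K=q^{30}$. Yet for any given sequence $m=o(q^2)$, every minimizer of the trace norm of $XWY^T$ subject to matching $m$ random entries has error $1-o(1)$.*

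*Proof.* Let $a$ have $q^4$ entries equal to $\sqrt q$ and all others equal to $q^{-11}$. Let $\Xi$ be a standard Gaussian $q^5\times(q-1)$ matrix with rows $\xi_i^T$. Take $X=Y=[a\ \ \Xi]$ and $M^*=aa^T/\|a\|^2$. All claims below hold with probability $1-o(1)$.

A second moment bound gives $\|X^TX/n_1-I\|=o(1)$, and Gaussian tails bound every squared row norm by $3q$. This proves the leverage claim.

Let $X_I$ be the $q\times q$ matrix of features of $q$ random rows, which are distinct. The distance from a Gaussian column of $X_I$ to the span of the others is the absolute value of a standard normal variable. For the first column, it is the absolute inner product of that column with a uniform unit vector. All these distances exceed $q^{-13}$, so $s_q(X_I)\ge q^{-13.5}$.

For $Z=Xua^T$ we therefore have $\|Z\|\le2q^5\|u\|$ and $\|Z_\Omega\|\ge q^{-24.5}\|u\|$. The other side is symmetric. So $q$ positions are $q^{30}$-stable with probability $1-o(1)$ jointly over $\Xi$ and the positions. This gives $m_K\le q$ for all but a vanishing fraction of $\Xi$.

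For the last claim, rescale the target to $aa^T$, whose norm is at least $q^5$. The $2m$ sampled indices are distinct, and no sample pairs two large entries of $a$. Every observed value is thus at most $q^{-10.5}$.

For each sample $(i,j)$, choose a unit matrix $T$ orthogonal to the matrices $\xi_{i'}\xi_{j'}^T$ of the other samples and independent of $\xi_i,\xi_j$. Since $\|T\|_2\ge q^{-1/2}$, Gaussian anti-concentration in $\xi_i$ and then in $\xi_j$ gives $|\xi_i^TT\xi_j|\ge q^{-6.5}$, except with probability $2q^{-3}$. A union bound covers all samples.

A linear combination $W_0$ of these matrices, padded with a zero first row and column, then matches every observation and has $\|W_0\|\le mq^{-4}\le q^{-2}$. The trace norm of $XW_0Y^T$ is $o(q^5)$. Every minimizer is therefore negligible compared with $aa^T$. □

## 4. CONCLUSION

We showed that, under uniform sampling and with the rank known, IMC needs only a factor $r^2\,\mathrm{polylog}(nK/\eta)$ more entries than the two linear regressions obtained by revealing a factor. Here $K$ bounds the noise amplification of those regressions and the conditioning of the target. The algorithm runs in polynomial time for arbitrary features, recovers every entry, and tests its own answer. This avoids any incoherence assumption on the unknown matrix.

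We have not optimized the logarithmic factors. When the features and the target are both incoherent, the trace-norm bounds [2, 4] remain sharper. Two questions are left open: whether the factor $r^2$ is necessary for efficient algorithms, and whether the dependence on $\log K$ can be removed.
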